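\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\fo}{f_{\rm out}}

\title{A Short Proof of the Generalization and Memorization Formulas\\ of the Rules-and-Facts Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rules-and-Facts model asks one predictor to learn a linear rule and to recall randomly labelled exceptions. Farn\'e, Boncoraglio and Zdeborov\'a computed the two resulting errors by the replica method. We prove their formulas for the perceptron, for dot-product kernels, and for random features with any non-affine square-integrable activation, with Gaussian inputs, proportional dimensions and a fixed positive ridge. The loss may be any finite convex sign-symmetric function for which the state equations have a nondegenerate solution. The one exception is an affine loss with non-centered features, where we show that the formulas can fail. A nondegenerate solution is unique. It exists if the loss has a nonzero derivative at the origin and, for a kernel, the linear part is nonzero. The proof applies one interpolation lemma twice. It needs no central limit theorem, Gaussian comparison inequality, limiting spectral law or smoothness assumption.
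\end{abstract}

\section{Introduction}

A learner that acquires a rule must often store the exceptions to it as well. The Rules-and-Facts (RAF) model \cite{FBZ} makes both demands quantitative. Its main result expresses the generalization and memorization errors of three learners through a few scalar equations. The derivation follows \cite{Gerace} and uses the replica method together with a Gaussian equivalence ansatz. Our aim is a short and complete proof.

\paragraph{Existing routes to a proof}
We know of no earlier rigorous proof of the whole statement, but parts of it can be assembled from known results. The perceptron is treated in \cite{Aubin} with the convex Gaussian min-max theorem \cite{Gordon,TOH}. Smooth kernel matrices can be linearized \cite{ElKaroui}. Random features are harder. Hu and Lu \cite{HuLu} replace the samples one at a time by Gaussian ones. This takes a central limit theorem for the predictor, sup-norm bounds on the weights and third-order leave-one-out expansions, and it assumes a smooth loss and a smooth odd activation; see \cite{MS,MRSS} for extensions. The Gaussian problem must then be solved separately \cite{DL}.

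\paragraph{Ideas taken from earlier work}
Exchanging features rather than samples appears in \cite{BPH}; see also \cite{LiangSur,Boost}. Concentration of quadratic forms serves as a hypothesis for universality in \cite{Yaskov,ASH}. The closest method to ours is that of Zhang, Louart, Tiomoko and Liao \cite{ZLTL}. They trade samples for a Gaussian field along a cavity interpolation, without differentiating their penalty, for $C^4$ Lipschitz losses and data obeying a Poincar\'e inequality. We trade features instead. Each feature carries a quadratic cost, so only second moments enter, and the interpolation has a single parameter. Extracting the memorization error with a source term is the idea of \cite{FBZ}.

\paragraph{The RAF model}
The inputs $x_1,\dots,x_n$ and the teacher $w_\star$ are independent standard Gaussian vectors in $\R^d$. Independently, each sample is a \emph{fact} with probability $\varepsilon$, and then its label $y_i$ is a fair random sign. Otherwise $y_i=\operatorname{sign}(w_\star\cdot x_i)$.

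\paragraph{The learners}
A sign-symmetric loss, $\ell(-y,-z)=\ell(y,z)$, is a function $\ell(yz)$ of the margin. The predictor is $\hat f(x)=\hat w\cdot\phi(x)$, where
\begin{equation}\label{erm}
\hat w=\arg\min_w\ \sum_{i\le n}\ell\bigl(y_i\,w\cdot\phi(x_i)\bigr)+\frac\lambda2|w|^2 .
\end{equation}
Write $r=|x|/\sqrt d$ and $\hat x=x/|x|$. There are two kinds of feature map.
\begin{itemize}
\item \textbf{Random features.} Here $\phi(x)=\sigma(F^\top x/\sqrt d)/\sqrt p$, where $F\in\R^{d\times p}$ has independent standard Gaussian entries and $\sigma\in L^2(\mathcal N(0,1))$ is not affine. Let $(c_k)$ be the coefficients of $\sigma$ in the orthonormal Hermite basis.
\item \textbf{Kernels.} Here $\phi(x)=(c_k(r)\hat x^{\otimes k})_{k\ge0}$, so \eqref{erm} is the kernel method with $K(x,x')=\sum_kc_k(r)c_k(r')(\hat x\cdot\hat x')^k$. We assume that $r\mapsto(c_k(r))_k\in\ell^2$ is continuous at $r=1$ and that $c_0(r)$ is differentiable there. Put $c_k=c_k(1)$.
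\end{itemize}
The \textbf{perceptron} is the kernel with $c_1(r)=r$ and all other coefficients zero. The class also contains every $K(\hat x\cdot\hat x')$ with nonnegative summable Taylor coefficients. It contains $K(x\cdot x'/d)$ and the infinite-width limit of random features whenever these are finite on $\R^d\times\R^d$. In all cases set
\[
\mu_0=c_0,\qquad \mu_1=|c_1|,\qquad \mu_\star=\Bigl(\sum_{k\ge2}c_k^2\Bigr)^{1/2}.
\]

\paragraph{Evaluation quantities and the limit}
The generalization error $\mathcal E_{\rm gen}$ is the probability that $\operatorname{sign}\hat f$ disagrees with the teacher on a fresh input. The memorization error $\mathcal E_{\rm mem}$ is the fraction of facts with $y_i\hat f(x_i)\le0$. We let $n/d\to\alpha$ and $p/d\to\kappa$, with $\alpha,\kappa,\lambda>0$ and $\varepsilon\in[0,1]$ fixed.

\paragraph{Key take-away}
A matrix with independent isotropic columns maps a ball to a random ellipsoid. Under two weak conditions on the columns, a Lipschitz convex function has nearly the same minimum over this ellipsoid as over the convex hull of the origin and one ball with a Gaussian center. We use this for the columns of the feature matrix and then for those of the input matrix. In the problem that remains, the state equations give an explicit minimizer.

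\section{Characterization of the two errors in high dimension}

This section states the theorem and the lemma behind it. Appendix~\ref{A} proves the lemma, and Appendix~\ref{B} deduces the error formulas. Appendix~\ref{C} supplies two estimates for general losses, which the square and hinge losses do not need. Appendix~\ref{D} treats the state equations.

\subsection{The state equations and the error formulas}

For $V>0$ define
\[
\mathcal P(\omega)=\arg\min_z\Bigl\{\ell(z)+\frac{(z-\omega)^2}{2V}\Bigr\},\qquad
\fo(\omega)=\frac{\mathcal P(\omega)-\omega}{V}\in-\partial\ell(\mathcal P(\omega)).
\]
The function $\fo$ is Lipschitz and nonincreasing. Let $\xi_0,\xi$ be independent standard Gaussians. Let $\nu$ equal $\xi_0$ with probability $\varepsilon$ and $|\xi_0|$ otherwise. With $\omega=m\nu+\sqrt{q-m^2}\,\xi$, put
\begin{equation}\label{conj}
\tilde V=-\alpha\,\E\fo'(\omega),\qquad \tilde q=\alpha\,\E\fo(\omega)^2,\qquad
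\tilde m=\alpha\,\E[\nu\fo(\omega)]+m\tilde V .
\end{equation}
Writing $D=\Lambda+\mu_1^2\tilde V$, the state equations are
\begin{equation}\label{se}
m=\frac{\mu_1^2\tilde m}{D},\qquad
V=\frac{\mu_1^2}{D}+\frac{\mu_\star^2}{\Lambda},\qquad
q=\frac{\mu_1^4(\tilde m^2+\tilde q)+\mu_1^2\Lambda^2q_w}{D^2}+\mu_\star^2q_w .
\end{equation}
For kernels, $\Lambda=\lambda$ and $q_w=0$. For random features, $\Lambda>0$ and $q_w\ge0$ satisfy
\begin{equation}\label{serf}
\kappa(\Lambda-\lambda)=\Lambda V\tilde V,\qquad
\kappa q_w=\frac{\mu_1^2(\tilde m^2+\tilde q)+\mu_1^4\tilde V^2q_w}{D^2}+\frac{\mu_\star^2\tilde q}{\Lambda^2}.
\end{equation}
These are the equations of \cite{FBZ} in compact form (Appendix~\ref{match}). A solution is \emph{nondegenerate} if $V>0$ and $q>m^2$. The equations as printed in \cite{FBZ} divide by $V$ and by $q-m^2$, so they presuppose this.

\begin{theorem}\label{main}
Take any of the learners above and any convex $\ell:\R\to\R$. If $\mu_0\ne0$, assume that $\ell$ is not affine.
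\begin{enumerate}
\item[(a)] If $(m,q,V)$ is a nondegenerate solution of the state equations, then in probability
\[
\mathcal E_{\rm gen}\to\frac1\pi\arccos\frac m{\sqrt q},\qquad
\mathcal E_{\rm mem}\to\PP\bigl(\mathcal P(\sqrt q\,\xi)\le0\bigr)\quad(\text{for }\varepsilon>0).
\]
\item[(b)] There is at most one such triple. There is one if $\ell'(0)$ exists and is nonzero and, in the kernel case, $\mu_1>0$.
\end{enumerate}
\end{theorem}

By sign symmetry, the second limit is the Heaviside formula of \cite{FBZ}, with a zero margin counted as an error.

\subsection{Replacing a random matrix by one Gaussian vector}

\begin{lemma}\label{cone}
Let $p\to\infty$ and $N=O(p)$. Let $u_1,\dots,u_p$ be independent copies of a vector $u\in\R^N$ with $\E uu^\top=I$ and
\begin{gather}
\sup_{\|H\|\le1}\E\,|u^\top Hu-\tr H|=o(p),\tag{Q}\\
\lim_{T\to\infty}\limsup_{p\to\infty}\sup_{|a|\le1}\E\bigl[(a\cdot u)^2;\,|a\cdot u|>T\bigr]=0.\tag{U}
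\end{gather}
Put $U=[u_1\cdots u_p]/\sqrt p$. Let $J:\R^N\to\R$ be convex and $L\sqrt p$-Lipschitz, with $L$ fixed. For $g\sim\mathcal N(0,I_N)$ set $\mathcal G(\beta)=\min_{|v|\le\sqrt p}J(\beta(g+v))$. Then, for fixed $\lambda,R>0$,
\begin{align}
\min_w\Bigl\{J(Uw)+\frac\lambda2|w|^2\Bigr\}&=\min_{\beta\ge0}\Bigl\{\mathcal G(\beta)+\frac\lambda2p\beta^2\Bigr\}+o_P(p),\label{penal}\\
\min_{|w|\le R\sqrt p}J(Uw)&=\min_{0\le\beta\le R}\mathcal G(\beta)+o_P(p).\label{constr}
\end{align}
\end{lemma}

For Gaussian $u$ this is a form of the min-max theorem of \cite{Gordon,TOH}. The proof does not use that case.

\section{Implications}

\subsection{The optimal kernel for the square loss}

The optimal kernel geometry of \cite{FBZ} follows by completing a square. Take $\ell(z)=(1-z)^2/2$, $0<\varepsilon<1$ and a kernel with $\mu_1,\mu_\star>0$. Put $c=\E\nu=(1-\varepsilon)\sqrt{2/\pi}$. Since $\fo(\omega)=(1-\omega)/(1+V)$,
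\[
\tilde V=\frac\alpha{1+V},\qquad \tilde m=c\tilde V,\qquad \tilde q=\frac{\tilde V^2}\alpha(1-2cm+q).
\]
In terms of $s=\mu_1^2\tilde V/D\in(0,\min(1,\alpha))$, equations \eqref{se} give $m=cs$ and
\[
\frac{(\alpha-s)(1-s)}s=\frac{\lambda+\mu_\star^2}{\mu_1^2},\qquad
\frac{m^2}q=\frac{\alpha-s^2}{\alpha+c^{-2}-2s}=s_0-\frac{(s-s_0)^2}{\alpha+c^{-2}-2s}.
\]
Here $s_0$ is the unique point of that interval with $(\alpha-s_0)(1-s_0)/s_0=c^{-2}-1$. Thus the limiting generalization error is smallest exactly when $\lambda+\mu_\star^2=\mu_1^2(c^{-2}-1)$.

The limiting memorization error is $\frac12\operatorname{erfc}(V/\sqrt{2q})$. It is positive for $\lambda>0$. It vanishes as $\lambda\to0$, because $V\ge\mu_\star^2/\lambda$ while $q$ stays bounded. Optimal generalization and perfect recall are therefore reached together, as $\lambda\to0$ after $n\to\infty$, exactly when
\[
\frac{\mu_1}{\mu_\star}=\Bigl(\frac{\pi}{2(1-\varepsilon)^2}-1\Bigr)^{-1/2}.
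\]

\subsection{Why affine losses need centered features}

The statement in \cite{FBZ} allows every convex loss, but the exception in Theorem~\ref{main} cannot be removed. Take $\ell(z)=-z$, $K(x,x')=1+x\cdot x'/d$ and $\varepsilon<1$. Then
\[
\lambda\hat f(x)=\sum_iy_i+\frac1d\sum_iy_i\,x_i\cdot x .
\]
At a fresh input the first term has order $\sqrt n$ and the second is $O_P(1)$, so $\mathcal E_{\rm gen}\to1/2$. The state equations have a nondegenerate solution with $m=\alpha\E\nu/\lambda>0$, and so predict a smaller error.

\section{Conclusion}

Under the hypotheses of Theorem~\ref{main}, the replica formulas for both errors hold, in particular for the hinge loss with sign or ReLU features. The proof gives no rate of convergence. It does not address the Bayes-optimal benchmark, which \cite{FBZ} takes from earlier work, or the numerically supported claims made there about the hinge loss at vanishing ridge and large $\alpha$.

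\appendix

\section{Proof of Lemma~\ref{cone} by interpolation}\label{A}

Throughout the appendices, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ the $\ell^1$ norm and $\|\cdot\|$ the operator norm. Constants $C,c>0$ do not depend on the dimension, and ``whp'' means with probability tending to one. We use Gaussian integration by parts and the Poincar\'e inequality $\Var f(g)\le\E|\nabla f(g)|^2$. If random functions of finitely many bounded parameters are $O_P(p)$-Lipschitz, then an estimate with error $o_P(p)$ at each point holds uniformly. We call this a \emph{net argument}.

The function $\mathcal G$ is $O(p)$-Lipschitz whp, so the minimizing $\beta$ is bounded. Also $\Var\mathcal G(\beta)=O(p)$. By a net argument we may replace $\mathcal G$ by $\E\mathcal G$.

Replacing $J$ by its Moreau envelope with parameter $\delta$ changes it by at most $\delta L^2p/2$. After enlarging $L$, we may therefore assume that $J$ is \emph{regular}: convex and $L\sqrt p$-Lipschitz, with an $L$-Lipschitz gradient. Minimizing $J(z+Aw)$ over $w$, in a ball or with a ridge penalty, gives a regular function of $z$ with the same $L$. Its gradient is $\nabla J$ at the minimizer.

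\subsection{A second-order expansion}

Let $f$ be regular and let $z=sg$ be independent of $u$, with $s$ in a compact subset of $(0,\infty)$. Put
\[
a=\nabla f(z)/\sqrt p,\qquad H=\nabla^2f(z),\qquad \chi=\E\tr H/p\ge0 .
\]
We claim that for each fixed $T$, uniformly in $f$ and $s$,
\begin{equation}\label{taylor}
\E\sup_{|t|\le T}\Bigl|f\Bigl(z+\frac{tu}{\sqrt p}\Bigr)-f(z)-t\,a\cdot u-\frac{\chi t^2}2\Bigr|\to0 .
\end{equation}
Integration by parts (the second-order Stein identity, as in \cite{BZ}) and the Poincar\'e inequality give
\begin{align*}
\E(s^2\tr H-z\cdot\nabla f)^2&=s^2\E|\nabla f|^2+s^4\E\tr H^2=O(p),\\
\Var(z\cdot\nabla f)&\le s^2\E|\nabla f+Hz|^2=O(p).
\end{align*}
Hence $\Var\tr H=O(p)$. By (Q), the quantity $\psi(z,u)=|u^\top\nabla^2f(z)u/p-\chi|$ has mean $o(1)$.

Suppose $|u|^2\le N+p$. Then $\psi$ is bounded. Given $u$, the law of $z+tu/\sqrt p$ has a density with respect to that of $z$, with second moment $\exp(t^2|u|^2/(ps^2))=O(1)$. By Cauchy--Schwarz, such $u$ contribute $o(1)$ to $\E\psi(z+tu/\sqrt p,u)$. For the other $u$ we have $\psi\le C|u|^2/p$, and they contribute $o(1)$ by (Q) with $H=I$. Integrating twice in $t$ proves \eqref{taylor}.

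\subsection{Adding one column}

Let $\tau_k=1-k/p$ and define
\begin{align*}
J_k(z)&=\min_{w\in\R^k}\Bigl\{J\Bigl(z+\sum_{j\le k}\frac{w_ju_j}{\sqrt p}\Bigr)+\frac\lambda2|w|^2\Bigr\},\\
\Gamma_k(\beta)&=\E_g\min_{|v|\le\sqrt p}J_k\bigl(\beta\sqrt{\tau_k}\,g+\beta\tau_kv\bigr)+\frac\lambda2p\tau_k\beta^2 .
\end{align*}
The function $\Gamma_k$ is even and is $O(p)$-Lipschitz on bounded sets. We must show that $\min\Gamma_0=J_p(0)+o_P(p)$. By Jensen's inequality,
\begin{equation}\label{jensen}
\Gamma_k(\beta)\ge J_k(0)+p\tau_k\bigl(\lambda\beta^2/2-L|\beta|\bigr),
\end{equation}
with equality at $\beta=0$. So all minimizers satisfy $|\beta|\le2L/\lambda$.

Fix $\beta>0$ and a small $\delta>0$, and let $k<k_0=\lfloor(1-\delta)p\rfloor$. Condition on $u_1,\dots,u_k$ and write $\tau=\tau_{k+1}$ and $u=u_{k+1}$. Let $\Gamma^\circ$ be defined as $\Gamma_k$, with $\tau$ in place of $\tau_k$. We apply \eqref{taylor} to
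\[
f(z)=\min_{|v|\le\sqrt p}J_k(z+\beta\tau v),\qquad z=\beta\sqrt\tau\,g .
\]

Passing from $\Gamma^\circ$ to $\Gamma_{k+1}$ adds the column $u$:
\[
\Gamma_{k+1}(\beta)-\Gamma^\circ(\beta)=\E_g\min_t\Bigl\{f\Bigl(z+\frac{tu}{\sqrt p}\Bigr)-f(z)+\frac{\lambda t^2}2\Bigr\}.
\]
By convexity, the minimum lies in $[-(a\cdot u)^2/(2\lambda),0]$ and is attained at some $|t|\le|a\cdot u|/\lambda$. By (U) and \eqref{taylor} it equals $-(a\cdot u)^2/(2(\lambda+\chi))$ up to $o(1)$ in $L^1$. Its mean is therefore $-\E|a|^2/(2(\lambda+\chi))+o(1)$.

Passing from $\Gamma^\circ$ to $\Gamma_k$ adds an independent Gaussian vector $\beta g'/\sqrt p$ to $z$, enlarges the ball by $\beta/\sqrt p$, and adds $\lambda\beta^2/2$ to the penalty. By \eqref{taylor} with $u=g'$, and a first-order expansion in the radius,
\[
\Gamma_k(\beta)-\Gamma^\circ(\beta)=\tfrac12(\lambda+\chi)\beta^2-\beta\,\E|a|+o(1).
\]
The Poincar\'e inequality gives $\Var|a|=O(1/p)$. The difference of the two increments is thus a perfect square:
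\begin{equation}\label{drift}
\E_u\bigl[\Gamma_k(\beta)-\Gamma_{k+1}(\beta)\bigr]=\frac{b_k^2}{2(\lambda+\chi)}+o(1),\qquad b_k=(\lambda+\chi)\beta-\E|a| .
\end{equation}

The same $b_k$ is the slope in $\beta$. Indeed, $\E[g\cdot\nabla f(z)]=p\beta\sqrt\tau\chi$, and the optimal $v$ satisfies $v\cdot\nabla f(z)=-p|a|$. Keeping this $v$ while changing $\beta$ gives
\[
\Gamma^\circ(\beta+t)\le\Gamma^\circ(\beta)+p(\tau b_kt+Ct^2)\qquad(t\in\R).
\]
Minimize over $t$. Since $\tau\ge\delta$ and $\Gamma^\circ=\Gamma_k+O(1)$ on bounded sets,
\begin{equation}\label{slope}
b_k^2\le\frac{C_\delta}p\bigl(\Gamma_k(\beta)-\min\Gamma_k\bigr)+o(1).
\end{equation}

\subsection{Conservation of the minimum}

By (U), the increments $\Gamma_k(\beta)-\Gamma_{k+1}(\beta)$ are uniformly integrable. Truncation and Doob's inequality show that their partial sums differ from the sums of their conditional means by $o_P(p)$, uniformly.

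Put $W=\min\Gamma_{k_0}$. The leading term in \eqref{drift} is nonnegative. A net argument therefore gives $\min\Gamma_j\ge W-o_P(p)$, uniformly in $j\le k_0$. Now \eqref{drift} and \eqref{slope} give
\[
\Gamma_j(\beta)-W\le\Gamma_{k_0}(\beta)-W+\frac{C_\delta}p\sum_{j\le k<k_0}\bigl(\Gamma_k(\beta)-W\bigr)+o_P(p).
\]
By Gronwall's inequality, $\Gamma_0(\beta)-W\le e^{2C_\delta}(\Gamma_{k_0}(\beta)-W)+o_P(p)$. A net argument makes this uniform on $[0,2L/\lambda]$. Evaluating it at a minimizer of $\Gamma_{k_0}$ shows that $\min\Gamma_0=W+o_P(p)$.

By \eqref{jensen}, $|W-J_{k_0}(0)|\le C\delta p$. As above, each further column lowers $J_k(0)$ by at most $L^2/(2\lambda)$ in mean. Hence $\E|J_{k_0}(0)-J_p(0)|\le C\delta p$. Letting $\delta\to0$ proves \eqref{penal}.

The two minima in \eqref{constr} are convex and nonincreasing in $R$, hence also in $R^2$. Each is therefore the supremum over $\lambda>0$ of the corresponding minimum in \eqref{penal} minus $\lambda pR^2/2$. The minima in \eqref{penal} are nondecreasing in $\lambda$ and at most $J(0)$, and at $\lambda=1$ they exceed $J(0)-Cp$ whp. So both suprema are within $\delta pR^2/2$ of the maxima over a fixed finite grid of mesh $\delta$. This proves \eqref{constr}. \qed

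\section{Proof of the error formulas}\label{B}

Fix a nondegenerate solution. For kernels, \eqref{se} then forces $\mu_1>0$.

\subsection{Setting and notation}

Draw $n$ further \emph{test} samples labelled by the teacher, and put $N=2n$. They do not enter the loss $J(z)=\sum_{i\le n}\ell(z_i)$, $z\in\R^N$. Let $\Phi$ have rows $y_i\phi(x_i)$, so that $\hat z=\Phi\hat w$ lists all margins. Let $e$ be the unit vector $\mathbf 1/\sqrt p$ for random features, and the unit vector of the component $k=0$ for kernels. Define $\Phi^c$ by
\[
\Phi=\Phi^c+\mu_0\,ye^\top .
\]
Put $r_i=|x_i|/\sqrt d$ and $G_{ij}=\hat x_i\cdot\hat x_j$. Standard Gaussian estimates give, whp,
\[
\|G\|\le C,\qquad \sum_i(r_i-1)^2\le C,\qquad \max_i|r_i-1|+\max_{i\ne j}|G_{ij}|\le d^{-2/5}.
\]

For random features, replace $\sigma$ by $\sigma_d=\sigma1_{[-\log d,\log d]}$. Whp this changes no entry of $\Phi$. Let $c_k(r)$ be the Hermite coefficients of $\sigma_d(r\,\cdot)$. For both kinds of learner, whp,
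\begin{equation}\label{coef}
\max_i\sum_k(c_k(r_i)-c_k)^2=o(1),\qquad |c_0(r_i)-\mu_0|\le C\bigl(|r_i-1|+1/d\bigr).
\end{equation}
For kernels this follows from the assumptions. For random features, let $\varphi_r$ be the density of $\mathcal N(0,r^2)$. Then $\varphi_{r_i}/\varphi_1\to1$ uniformly on $[-\log d,\log d]$, so the maps $\sigma\mapsto\sigma_d(r_i\,\cdot)$ have norm at most $2$ on $L^2$. They converge to the identity on smooth compactly supported functions, hence on every $\sigma\in L^2$. The second bound is Cauchy--Schwarz applied to $\sigma$ and $1_{[-\log d,\log d]}\varphi_{r_i}/\varphi_1-1$.

(The same argument, with $\varphi_r\le C\varphi_2$ for $r$ near $1$, shows that finite infinite-width kernels satisfy our continuity assumption. Their $c_0(r)=\int\sigma\varphi_r$ is smooth.)

Let $\eta_i=y_i(c_0(r_i)-\mu_0)$, so that $|\eta|\le C$ whp. Let $X$ have rows $y_i\varrho_i\hat x_i$, where the $\varrho_i$ are fresh independent copies of $|x_1|$. Put $\boldsymbol\nu=Xw_\star/|w_\star|$. Its entries have the law of $\xi_0$ on facts and of $|\xi_0|$ elsewhere. The following four objects are independent:
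\begin{itemize}
\item the set of facts together with $\boldsymbol\nu$;
\item the labels $y$, which are independent fair signs;
\item the radii $(r_i)$;
\item the restriction of $X$ to $w_\star^\perp$, which is a standard Gaussian matrix.
\end{itemize}

We also use the symmetrization and contraction inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT}. For independent integrable vectors $u_j$, independent fair signs $s_j$ and a bounded set $\mathcal T$, they give
\begin{equation}\label{contr}
\E\sup_{a\in\mathcal T}\Bigl|\sum_j\bigl(|a\cdot u_j|-\E|a\cdot u_j|\bigr)\Bigr|\le4\,\E\sup_{a\in\mathcal T}\Bigl|a\cdot\sum_js_ju_j\Bigr| .
\end{equation}

\subsection{Second moments of the features}

Let $\bar\Phi$ be $\Phi^c$ with the row $e^\top$ appended. Put $\bar\Sigma=\bar\Phi\bar\Phi^\top$ for kernels and $\bar\Sigma=\E_F\bar\Phi\bar\Phi^\top$ for random features. Define
\[
S=\begin{pmatrix}\mu_1X/\sqrt d&\mu_\star I_N&c_2\,y/\sqrt d&\eta\\0&0&0&1\end{pmatrix}.
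\]

\begin{lemma}\label{feat}
\begin{enumerate}
\item[(i)] $\|\bar\Sigma-SS^\top\|=o_P(1)$.
\item[(ii)] For random features, conditionally on data in an event of probability tending to one, the columns of $\sqrt p\,\bar\Sigma^{-1/2}\bar\Phi$ satisfy the hypotheses of Lemma~\ref{cone}.
\item[(iii)] $|\Phi^ce|=O_P(1)$ and $\sup_{|w|\le1}|\Phi^cw|_1=O_P(\sqrt d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This is the linearization of \cite{ElKaroui}. Using the Hermite expansion in the case of random features,
\[
\bar\Sigma=\begin{pmatrix}\Sigma+\eta\eta^\top&\eta\\\eta^\top&1\end{pmatrix},\qquad
\Sigma_{ij}=y_iy_j\sum_{k\ge1}c_k(r_i)c_k(r_j)G_{ij}^k .
\]
By the Schur product theorem, the entrywise powers satisfy $0\preceq G^{\circ k}\preceq\|G\|I$ for $k\ge1$. So for any array $(t_{ik})$,
\begin{equation}\label{schur}
\sum_{k\ge1}\sum_{i,j}a_ia_jt_{ik}t_{jk}G_{ij}^k\le\|G\|\,|a|^2\max_i\sum_kt_{ik}^2 .
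\end{equation}
The left side is a squared seminorm of $t$. By \eqref{coef}, we may thus replace $c_k(r_i)$ by $c_k$ in $\Sigma$, with error $o(1)$ in norm.

For $k=1$, the matrix $(y_iy_jG_{ij})$ is $XX^\top/d+o_P(1)$. For $k\ge3$, row sums give $\|G^{\circ k}-I\|\le Nd^{-6/5}$. For $k=2$, let $W_{ij}=G_{ij}^2-1/d$ for $i\ne j$ and $W_{ii}=0$. Fourth moments on the sphere give
\[
\E[W_{12}W_{23}\mid x_1,x_3]=\frac{2W_{13}}{d(d+2)} .
\]
In $\E\tr W^4$, each term with four distinct indices is therefore $O(d^{-6})$. Each of the $O(d^3)$ other terms is $O(d^{-4})$. Hence $G^{\circ2}=I+\mathbf1\mathbf1^\top/d+o_P(1)$, which proves (i).

(ii) By (i), $\Sigma\succeq\mu_\star^2I/2$ whp, so $\bar\Sigma$ and its inverse are bounded. A column of $\sqrt p\,\bar\Phi$ is the bounded vector $(\eta,1)$ plus $(u,0)$, where $u$ is centered with covariance $\Sigma$. It suffices to prove (U) and concentration of quadratic forms for $u$.

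Choose a smooth compactly supported $\sigma^\circ$ within $\delta$ of $\sigma$ in $L^2$. Write $u=u'+u''$, where $u'_i$ is $y_i\sigma^\circ(\hat x_i\cdot F_1)$ minus its mean, and $F_1$ is the relevant column of $F$. By \eqref{coef} and \eqref{schur}, $\E u''u''^\top\preceq C\delta^2I$ for large $d$. The vector $u'$ is a $C_\delta$-Lipschitz function of $F_1$. For $\|H\|\le1$ and $|a|\le1$, the Poincar\'e inequality gives
\[
\Var(u'^\top Hu')\le C_\delta N,\qquad \E(a\cdot u')^4\le C_\delta .
\]
Also $\E|u^\top Hu-u'^\top Hu'|\le C\delta N$. Letting $\delta\to0$ proves (ii).

(iii) For kernels, $\Phi^ce=\eta$ and $\|\Phi^c\|=O_P(1)$. For random features, $\E_F|\Phi^ce|^2=|\eta|^2+\tr\Sigma/p$. Next condition on $F$, and exchange the roles of inputs and features in \eqref{coef} and \eqref{schur}. The rows of $\Phi^c$ are then independent, and whp their second-moment matrix has norm at most $C/p$. By \eqref{contr}, the supremum in (iii) has conditional mean at most $CN/\sqrt p+C\sqrt N$.
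\end{proof}

\subsection{Reduction to independent samples}

For $\rho\in\R^6$ and $\beta\ge0$ define
\begin{align*}
\omega(\rho,\beta)&=\mu_1\bigl[\rho_1\boldsymbol\nu+(\rho_2+\beta)\xi_1+\rho_3\xi_2\bigr]+\mu_\star\beta\xi_3+c_2\rho_5\,y+\rho_6\sqrt d\,\eta,\\
R(\rho)&=\mu_1\rho_3+\mu_\star\rho_4 .
\end{align*}
Here $\xi_1,\xi_2,\xi_3$ are independent standard Gaussian vectors in $\R^N$, constructed below. They are independent of $\boldsymbol\nu$, $y$, $(r_i)$ and the set of facts. Call $(\rho,\beta,v)$ \emph{feasible} if $\rho_3,\rho_4\ge0$, $|v|\le R(\rho)\sqrt d$, and the following constraint holds; the table also defines a penalty.
\[
\begin{array}{lll}
\text{kernels:}&\beta=0,&\pen=\lambda|\rho|^2/2;\\[2pt]
\text{random features:}&|\rho|\le\sqrt\kappa\,\beta,&\pen=\lambda\kappa\beta^2/2 .
\end{array}
\]

\begin{lemma}\label{red}
Let $\mathcal F:\R^N\times\R\to\R$ be convex and $L\sqrt d$-Lipschitz, and depend only on $y$ and the set of facts. Then
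\[
\min_w\Bigl\{\mathcal F(\Phi^cw,e\cdot w)+\frac\lambda2|w|^2\Bigr\}
=\min_{\rm feasible}\Bigl\{\mathcal F\bigl(\omega(\rho,\beta)+v,\sqrt d\,\rho_6\bigr)+d\pen\Bigr\}+o_P(d).
\]
\end{lemma}

\begin{proof}
In each problem below, $\mathcal F$ is Lipschitz and the penalty is quadratic. So whp the scalar variables may be confined to a fixed compact set.

For kernels, the left side is $\min_\theta\{\mathcal F(\bar\Sigma^{1/2}\theta)+\lambda|\theta|^2/2\}$. For random features, Lemma~\ref{feat}(ii) and \eqref{penal} show that it is, up to $o_P(d)$,
\[
\min_{\beta\ge0,\ |\theta|\le\beta\sqrt{\kappa d}}\bigl\{\mathcal F(\bar\Sigma^{1/2}(\beta g+\theta))+\lambda\kappa d\beta^2/2\bigr\}.
\]
By Lemma~\ref{feat}(i), $\bar\Sigma^{1/2}=(SS^\top)^{1/2}+o_P(1)$ in norm. Also $S=(SS^\top)^{1/2}O$ with $OO^\top=I$, and $O$ maps balls onto balls and standard Gaussians to standard Gaussians. We may thus replace $\bar\Sigma^{1/2}$ by $S$, now with $g,\theta\in\R^d\times\R^N\times\R^2$.

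Call the middle block of $g$ by the name $\xi_3$. The last two coordinates of $g$ and its component along $w_\star$ are $O_P(1)$ and can be dropped. The rest of its first block is $(1+o_P(1))\sqrt d\,\hat g$, for a unit vector $\hat g\perp w_\star$. Put $\xi_1=X\hat g$. For kernels, make the same definitions with an auxiliary $g$. Write
\[
\theta=\Bigl(\sqrt d\,\Bigl(\rho_1\frac{w_\star}{|w_\star|}+\rho_2\hat g\Bigr)+\theta_\perp,\ \theta',\ \sqrt d\,\rho_5,\ \sqrt d\,\rho_6\Bigr),\qquad
|\theta_\perp|\le\rho_3\sqrt d,\quad |\theta'|\le\rho_4\sqrt d,
\]
with $\theta_\perp$ orthogonal to $w_\star$ and $\hat g$. We may use $d|\rho|^2$ in place of $|\theta|^2$.

The matrix $X$ acts on $\theta_\perp$ as an $N\times(d-2)$ standard Gaussian matrix, independent of all other terms. Fix $(\rho,\beta)$, minimize over $\theta'$, and apply \eqref{constr}. This replaces $X\theta_\perp/\sqrt d$ by $\rho_3'\xi_2+v'$, where $0\le\rho_3'\le\rho_3$ and $|v'|\le\rho_3'\sqrt d$. A net argument makes the error uniform in $(\rho,\beta)$. Lowering $\rho_3$ to $\rho_3'$ preserves the constraint and does not raise the penalty. Finally set $v=\mu_1v'+\mu_\star\theta'$.
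\end{proof}

\subsection{The minimizer of the reduced problem}

To make the loss Lipschitz, put $J_M(z)=\inf_{z'}\{J(z')+M\sqrt d\,|z-z'|\}$ for a large constant $M$. This function is convex and $M\sqrt d$-Lipschitz. It satisfies $J_M\le J$ and
\begin{equation}\label{cert}
J_M(z)\ge J(z')-a\cdot(z-z')\qquad\text{if }-a\in\partial J(z')\text{ and }|a|\le M\sqrt d .
\end{equation}

The candidate minimizer is
\begin{equation}\label{star}
\beta^*=\sqrt{q_w},\qquad
\rho^*=\Bigl(\frac{\mu_1\tilde m}D,\ -\frac{\mu_1^2\tilde V\beta^*}D,\ \frac{\mu_1\sqrt{\tilde q}}D,\ \frac{\mu_\star\sqrt{\tilde q}}\Lambda,\ 0,\ 0\Bigr).
\end{equation}
By \eqref{se}, $\omega^*=\omega(\rho^*,\beta^*)$ is $m\boldsymbol\nu$ plus independent Gaussian noise of variance $q-m^2$, and $R(\rho^*)=V\sqrt{\tilde q}$. For random features, \eqref{serf} gives $|\rho^*|=\sqrt\kappa\beta^*$.

Let $a_i^*=\fo(\omega_i^*)$ on training samples and $a_i^*=0$ on test samples. Put $z^*=\omega^*+Va^*$. Then $-a^*\in\partial J(z^*)$ and $|a^*|^2/d\to\tilde q$, so $v=Va^*$ is feasible up to an error $o_P(\sqrt d)$. Since $|\ell(\mathcal P(\omega))|\le C(1+\omega^2)$, the law of large numbers shows that $J(z^*)/d+\pen^*$ converges to a constant $\mathcal V^*$. Here $\pen^*$ is the penalty at \eqref{star}.

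The signs $y$ are independent of $a^*$, so $a^*\cdot y$ and $\sqrt d\,a^*\cdot\eta$ are $o_P(d)$. The law of large numbers and integration by parts give
\begin{equation}\label{stein}
\frac1d\,a^*\cdot(\boldsymbol\nu,\xi_1,\xi_2,\xi_3)\to\bigl(\tilde m-m\tilde V,\ -\mu_1\tilde V(\rho_2^*+\beta^*),\ -\mu_1\tilde V\rho_3^*,\ -\mu_\star\tilde V\beta^*\bigr).
\end{equation}
Substituting \eqref{star}, we obtain
\[
\frac1d\,a^*\cdot\omega(\rho,\beta)+R(\rho)\sqrt{\tilde q}\ \to\ \Lambda\,\rho^*\cdot\rho-\Lambda V\tilde V\beta^*\beta .
\]
Apply \eqref{cert} at $z^*$, and use $\Lambda V\tilde V=\kappa(\Lambda-\lambda)$ for random features. Uniformly over bounded feasible points and $|B|\le1$, the vector $z=\omega(\rho,\beta)+v$ satisfies
\begin{equation}\label{gap}
\frac1dJ_M(z+By)+\pen\ \ge\ \mathcal V^*+\operatorname{gap}(\rho,\beta)+\frac{R(\rho)\sqrt d\,|a^*|-a^*\cdot v}d-o_P(1),
\end{equation}
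where
\[
\operatorname{gap}(\rho,\beta)=\begin{cases}\frac\lambda2|\rho-\rho^*|^2&\text{for kernels},\\[3pt]
\frac{\lambda\kappa}2(\beta-\beta^*)^2+\Lambda(\kappa\beta\beta^*-\rho\cdot\rho^*)&\text{for random features}.\end{cases}
\]
By Cauchy--Schwarz, the gap and the fraction in \eqref{gap} are nonnegative. The gap vanishes only at $(\rho^*,\beta^*)$; for random features this uses $\beta^*>0$, which follows from $q>0$. If both terms are small, expanding $|v-Va^*|^2/d$ shows that it is small too. So for every $\delta>0$ there is $\delta'>0$ such that, whp,
\begin{equation}\label{sharp}
\frac1dJ_M(z+By)+\pen\le\mathcal V^*+\delta'\quad\Longrightarrow\quad
\frac{|z-z^*|}{\sqrt d}+|\pen-\pen^*|\le\delta .
\end{equation}

If $\ell$ is not affine, a constant offset of the predictor has a macroscopic cost. Precisely, for each $0<|B|\le1$ there is $c_B>0$ such that, whp,
\begin{equation}\label{offset}
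J_M(z^*+By)\ge J(z^*)+c_Bd .
\end{equation}
To see this, choose $T$ such that $\ell$ is not affine on $(-T,T)$. Let $z'_i=z_i^*+By_i$ if $|z_i^*|\le T$, and $z_i'=z_i^*$ otherwise. For large $M$, \eqref{cert} applies at $z'$, with $a_i=a_i^*$ on the unchanged coordinates. It gives $J_M(z^*+By)\ge J(z')-o_P(d)$. With $Z=\mathcal P(\omega)$,
\[
\frac{J(z')-J(z^*)}d\to\alpha\,\E\Bigl[\frac{\ell(Z+B)+\ell(Z-B)}2-\ell(Z);\ |Z|\le T\Bigr].
\]
The map $\mathcal P$ is continuous and onto, so $Z$ has full support and the limit is positive.

\subsection{The two errors}

\paragraph{Passing to $J_M$.}
Optimality in \eqref{erm} gives a vector $\hat a$ with $-\hat a\in\partial J(\hat z)$ and $\lambda\hat w=\Phi^\top\hat a$. It satisfies
\begin{equation}\label{dual}
|\hat a|=O_P(\sqrt d).
\end{equation}
This is immediate for Lipschitz losses. For the square loss, $|\hat a|^2=2J(\hat z)\le n$. Appendix~\ref{growth} proves it in general. When $|\hat a|\le M\sqrt d$, \eqref{cert} shows that $\hat w$ also minimizes the risk with $J_M$ in place of $J$. It therefore suffices to treat that risk, for each large fixed $M$.

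\paragraph{Three values.}
Let $I$ be the set of facts, of training samples or of test samples. Fix $t\in\R$ and put $\Psi(z)=\sum_{i\in I}(z_i-t)_+$. For $h,\gamma\in[0,1]$ define
\[
\mathcal V(B,h,\gamma)=\frac1d\min_w\Bigl\{J_M(\Phi^cw+By)+h\Psi(\Phi^cw)+\gamma\sqrt d\,|e\cdot w|+\frac\lambda2|w|^2\Bigr\}.
\]
Apply Lemma~\ref{red}. The point $z^*$ gives upper bounds, and \eqref{gap}--\eqref{offset} give lower bounds:
\begin{align}
\mathcal V(0,0,\gamma)&=\mathcal V^*+o_P(1),\label{v1}\\
\mathcal V(0,h,0)&=\mathcal V^*+h\Psi(z^*)/d+o(h)+o_P(1),\label{v2}\\
\mathcal V(B,0,0)&\ge\mathcal V^*+c'_B\quad\text{whp, if $\ell$ is not affine and }0<|B|\le1,\label{v3}
\end{align}
with $c_B'>0$. In \eqref{v2}, $d\to\infty$ first and then $h\to0$. For its lower bound, note that the perturbed minimizer of the reduced problem has unperturbed value at most $\mathcal V^*+Ch$, so \eqref{sharp} applies to it.

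\paragraph{The offset vanishes.}
Let $\hat B=\mu_0\,e\cdot\hat w$, so that $\hat z=\Phi^c\hat w+\hat By$. By \eqref{v1} for $\gamma=0$ and $\gamma=1$, the minimizer $w$ for $\gamma=1$ has $e\cdot w=o_P(\sqrt d)$. Remove its component along $e$. This costs $o_P(d)$, because $|\Phi^ce|=O_P(1)$, and on the resulting vector $\Phi$ and $\Phi^c$ agree. So the risk of $\hat w$ is at most $d\mathcal V^*+o_P(d)$. In particular, $\mathcal V(\hat B,0,0)\le\mathcal V^*+o_P(1)$.

If $\mu_0=0$, then $\hat B=0$. Otherwise $\ell$ is not affine, and \eqref{v1}, \eqref{v3} and convexity in $B$ give $\hat B=o_P(1)$. Thus $\hat w$ attains $\mathcal V(0,0,0)$ up to $o_P(1)$. By strong convexity, $|\hat w-w^0|=o_P(\sqrt d)$, where $w^0$ is the exact minimizer of that problem.

\paragraph{The law of the margins.}
By Lemma~\ref{feat}(iii), the map $w\mapsto\Psi(\Phi^cw)$ is $O_P(\sqrt d)$-Lipschitz. With strong convexity, this gives
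\[
\mathcal V(0,h,0)=\mathcal V(0,0,0)+h\Psi(\Phi^cw^0)/d+O_P(h^2),\qquad \Psi(\hat z)=\Psi(\Phi^cw^0)+o_P(d).
\]
Compare with \eqref{v2} and let $h\to0$. We get $\Psi(\hat z)=\Psi(z^*)+o_P(d)$ for every $t$. These sums are convex in $t$, and their derivatives determine the distribution functions. So the empirical laws of $(\hat z_i)_{i\in I}$ and $(z_i^*)_{i\in I}$ have the same weak limit in probability.

On test samples, the limit is the law of $m|\xi_0|+\sqrt{q-m^2}\,\xi$. It has a density, and its mass on the negative half-line is $\pi^{-1}\arccos(m/\sqrt q)$. The test samples are independent of $\hat f$, so their error rate is $\mathcal E_{\rm gen}+o_P(1)$.

On facts, the limit is the law of $\mathcal P(\sqrt q\,\xi)$. If $\ell$ is differentiable at $0$, this law has no atom at $0$, and the formula for $\mathcal E_{\rm mem}$ follows. Otherwise it follows from \eqref{ties} below. This proves Theorem~\ref{main}(a). \qed

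\section{Two estimates for general convex losses}\label{C}

\subsection{Losses of arbitrary growth}\label{growth}

We prove \eqref{dual} by a small-ball argument in the manner of \cite{Mendelson}. The subgradient inequality at $\pm1$ gives $|\hat a_i|\le C-\ell(\hat z_i)-\hat a_i\hat z_i$ for $i\le n$. Sum over $i$, using $\ell(z)\ge-C(1+|z|)$ after separating the offset, as follows. For $s\in\partial\ell(0)$ we have $J(\hat z)\ge n\ell(0)+s\sum_{i\le n}\hat z_i$. By Lemma~\ref{feat}(iii) and $\sum_{i\le n}y_i=O_P(\sqrt d)$, the last sum is $O_P(\sqrt d)|\hat w|$. Since $\hat a\cdot\hat z=\lambda|\hat w|^2$,
\[
|\hat a|_1+\lambda|\hat w|^2\le Cd+O_P(\sqrt d)\,|\hat w| .
\]
Hence $|\hat a|_1=O_P(d)$ and $|\Phi^\top\hat a|=O_P(\sqrt d)$. It now suffices to show that $|\Phi^\top a|\ge c$ on
\[
\mathcal T=\{a:\ |a|=1,\ |a|_1\le\delta'\sqrt d\},
\]
with probability close to one when $\delta'$ is small.

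For random features, condition on the data and let $u_j$ be the columns of $\sqrt p\,\Phi$. Then $|\Phi^\top a|\ge p^{-1}\sum_j|a\cdot u_j|$. By (U) and $\Sigma\succeq\mu_\star^2I/2$,
\[
\E|a\cdot u_j|\ge\tfrac12\E|a\cdot(u_j-\E u_j)|\ge2c .
\]
Split $p^{-1/2}\sum_js_ju_j=h'+h''$, where $h'$ is formed with the function $\sigma^\circ$ from Lemma~\ref{feat}(ii). Then $\E|h''|\le C\delta\sqrt d$ and $\E|h'|_4\le C_\delta d^{1/4}$. On $\mathcal T$ we have $|a|_{4/3}\le(|a|_1|a|)^{1/2}\le\sqrt{\delta'}\,d^{1/4}$. By \eqref{contr} and H\"older's inequality, the largest deviation of $p^{-1}\sum_j|a\cdot u_j|$ from its mean has expectation at most $C\delta+C_\delta\sqrt{\delta'}$. Choose $\delta$ small and then $\delta'$ small, and apply Markov's inequality.

The same argument applies to $X/\sqrt d$, since $X$ is a standard Gaussian matrix up to the signs of its rows. For kernels, conclude with $\Phi\Phi^\top\succeq\Sigma\succeq\mu_1^2XX^\top/d-o_P(1)I$.

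\subsection{Losses with a kink at the origin}

By exchangeability, it remains to show that
\begin{equation}\label{ties}
\lim_{\delta\to0}\limsup_{d\to\infty}\PP(0<|\hat z_1|<\delta)=0 .
\end{equation}
Put $\phi=\phi(x_1)$. Let $w(b)$ minimize the risk \eqref{erm} without sample $1$, minus $b\cdot w$. This map is $1/\lambda$-Lipschitz. So $\zeta(t)=\phi\cdot w(t\phi)$ is $O_P(1)$-Lipschitz, and $|\hat z_1|=|\zeta(y_1\hat a_1)|$. If $0<|\hat z_1|<\delta$, then $y_1\hat a_1$ is close to one of the four numbers $\pm\ell'(0^\pm)$, with an error that vanishes with $\delta$. It thus suffices to show that, for fixed $t$, the variable $\zeta(t)$ has asymptotically no mass near $0$.

With probability close to one, $\phi(x_1)$ is as close as we wish to a bounded $O(d^{-1/2})$-Lipschitz function of $x_1$. For random features, replace $\sigma$ by $\sigma^\circ$. For kernels, keep finitely many components $c_k\bar x^{\otimes k}$, where $\bar x$ is the projection of $x_1/\sqrt d$ onto the unit ball. The difference $\zeta(t)-\zeta(0)$ is Lipschitz in $\phi$ on bounded sets, uniformly in the other samples. By the Poincar\'e inequality, it is therefore within $o_P(1)$ of a quantity that does not depend on $x_1$.

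Finally, $\zeta(0)$ is, up to sign, a test margin of the predictor trained on $n-1$ samples. By Appendix~\ref{B}, the conditional law of this margin converges to a law with bounded density. So $\zeta(0)$ has uniformly small conditional probability of lying in any short interval. This proves \eqref{ties}.

\section{The state equations}\label{D}

\subsection{Uniqueness and existence}

By Appendix~\ref{B}, every nondegenerate solution describes the limiting laws of the test and training margins. The first two moments of the test law determine $m$ and $q$. The training law then determines the continuous nondecreasing map $\mathcal P$. This map determines $V$, because $q>0$ excludes a constant loss. Uniqueness follows.

For existence we use a convex problem over random variables, as in \cite{MRSY,BK}. Work in the $L^2$ space of one training coordinate $(\nu,\xi_1,\xi_2,\xi_3)$, with inner product $\langle A,Z\rangle=\alpha\E AZ$ and norm $\|\cdot\|$. Set $\rho_5=\rho_6=0$. Let $\Pi(Z)$ be the least penalty of a feasible $(\rho,\beta)$ with $\|Z-\omega(\rho,\beta)\|\le R(\rho)$. This function is convex, lower semicontinuous and at least $c\|Z\|^2$. It is bounded on a ball around some bounded random variable.

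Hence $\alpha\E\ell(Z)+\Pi(Z)$ has a minimizer $Z$, and the sum rule for subdifferentials gives $A\in\partial\Pi(Z)$ with $-A\in\partial\ell(Z)$ almost surely. Let $(\rho^*,\beta^*)$ attain $\Pi(Z)$, with corresponding $\omega^*$ and $R^*$. Then $\langle A,Z-\omega^*\rangle=R^*\|A\|$, and $(\rho^*,\beta^*)$ minimizes $\pen-b\cdot\rho-b_0\beta$, where
\[
b=\bigl(\mu_1\langle A,\nu\rangle,\ \mu_1\langle A,\xi_1\rangle,\ \mu_1(\langle A,\xi_2\rangle+\|A\|),\ \mu_\star\|A\|\bigr),\qquad
b_0=\langle A,\mu_1\xi_1+\mu_\star\xi_3\rangle .
\]

We have $A\ne0$, since otherwise $\rho^*$, $\beta^*$ and $Z$ vanish and $A=-\ell'(0)\neq0$. If $R^*>0$, then $Z=\omega^*+VA$ with $V=R^*/\|A\|$, which means $A=\fo(\omega^*)$. If $R^*=0$, then $Z=\omega^*$ is zero or has a density, so $A=-\ell'(\omega^*)$. In both cases $A$ is a function of $\omega^*$. Consequently $\rho_3^*=0$ implies $b_3=\mu_1\|A\|$. In particular $b_3\ge0$, and the sign constraints on $\rho$ can be ignored.
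\begin{itemize}
\item For kernels, $\rho^*=b/\lambda$, and the last implication forces $\rho_3^*>0$.
\item For random features, $b_4>0$. If $\beta^*=0$, then $A$ is constant and $b_0=0$, so a small step along $b$ lowers the objective. Thus $\beta^*>0$, and $\rho^*=b/\Lambda$ for some $\Lambda>0$, with $|\rho^*|=\sqrt\kappa\beta^*$. Stationarity in $\beta$ gives $\kappa(\Lambda-\lambda)\beta^*=-b_0$.
\end{itemize}
In both cases $R^*>0$ and $\omega^*$ has a nonzero Gaussian part. Put $m=\mu_1\rho_1^*$, $q=\E\omega^{*2}$ and $q_w=\beta^{*2}$. Evaluating $b$ as in \eqref{stein} turns $\Lambda\rho^*=b$ into \eqref{star}. With $R^*=V\sqrt{\tilde q}$, this gives \eqref{se}. It also gives $b_0=-\Lambda V\tilde V\beta^*$, and hence \eqref{serf}. This proves Theorem~\ref{main}(b). \qed

\subsection{Agreement with the replica form}\label{match}

The variable $\omega/\sqrt q$ has density
\[
\varphi_1(t)\Bigl[1+(1-\varepsilon)\operatorname{erf}\Bigl(\frac{mt}{\sqrt{2(q-m^2)}}\Bigr)\Bigr].
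\]
Integration by parts in $\nu$ gives $\tilde m=\alpha(1-\varepsilon)\sqrt{2/\pi}\;\E\fo(\sqrt{q-m^2}\,\xi)$. So the conjugate variables of \cite{FBZ} are
\[
(\hat m_s,\hat q_s,\hat V_s)=(\mu_1\tilde m,\ \mu_1^2\tilde q,\ \mu_1^2\tilde V),\qquad
(\hat q_w,\hat V_w)=\frac{\mu_\star^2}\kappa(\tilde q,\tilde V).
\]
For kernels, \eqref{conj} and \eqref{se} are then exactly the six equations given there.

For random features, the formulas in \cite{FBZ} divide by $\hat V_s$, so assume $\hat V_s>0$. Put
\[
k=1/\kappa,\qquad z=\frac{\lambda+\hat V_w}{\hat V_s},\qquad \Delta=\sqrt{(1+k+z)^2-4k},\qquad s=\frac{\hat V_s}D\in(0,1).
\]
The first equation of \eqref{serf} reads $(1-s)(1-ks)=zs$. Its only root in $(0,1)$ is $s=(1+k+z-\Delta)/(2k)$, and $1-ks^2=s\Delta$. The remaining equations become $m=\mu_1\hat m_sV_s$, $V=\mu_1^2V_s+\mu_\star^2V_w$ and $q=\mu_1^2q_s+\mu_\star^2q_w$, where
\begin{align*}
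V_s&=\frac s{\hat V_s},&q_s&=\frac{s\,[(\Delta-z)(\hat m_s^2+\hat q_s)+\hat q_w]}{\Delta\hat V_s^2},\\
V_w&=\frac{1-ks}{\lambda+\hat V_w},&q_w&=\frac{ks(\hat m_s^2+\hat q_s)}{\Delta\hat V_s^2}+\frac{(1-ks)^2\hat q_w}{s\Delta(\lambda+\hat V_w)^2}.
\end{align*}
These are the finite-width equations of \cite{FBZ}, by the identities
\begin{align*}
2ks(\Delta-z)&=(2z+k+1)\Delta-2z^2-3(k+1)z-(k-1)^2,\\
2(1-ks)^2/s&=(1-k)\Delta+(k+1)z+(k-1)^2 .
\end{align*}

\end{document}
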